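\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
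\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

\title{A Dichotomy for Private Synthetic Data Generation\\ on Marginal Workloads of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the marginal workloads for which differentially private synthetic data with inverse-polylogarithmic error can be generated in quasi-polynomial time. A workload is a collection of marginal tables on Boolean attributes, with no bound on their order. Its complexity is governed by one parameter: the largest number of bits whose two-way marginals can be simulated by short chains of its tables. We give a mechanism with nearly optimal worst-case sample complexity whose running time is quasi-polynomial whenever this parameter and the inverse error are polylogarithmic. Conversely, if subexponentially secure one-way functions exist, every workload requires time exponential in a power of the parameter. The tractable workloads extend far beyond bounded treewidth. For example, the tables of all discs on a planar map are tractable, while those of all axis-parallel rectangles are not.
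\end{abstract}

\section{Introduction}\label{sec:intro}

Synthetic data lets the holder of a sensitive dataset publish records that analysts can use with ordinary tools. Under differential privacy (DP), the statistics that such records are most often required to preserve are marginal tables \citep{Barak07,McKenna19,Ponomareva25}. This paper is about which collections of tables can be preserved efficiently.

A record is a point of $\{0,1\}^d$, and a \emph{marginal workload} is a family $\cH$ of $m$ subsets of $[d]$, called \emph{scopes}. Given $n$ records, we want new records such that, for each scope $e\in\cH$ and each of its $2^{|e|}$ cells, the fraction of records in the cell changes by at most $\alpha$. If running time is ignored, a polynomial number of records suffices for every workload. The general mechanisms that achieve this, such as private multiplicative weights \citep{HR10}, take time $2^{\Omega(d)}$.

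The computational picture is understood at its two ends. \citet{UV11} proved that the workload of \emph{all} two-way marginals is hard at a constant error, assuming one-way functions. At the other end, graphical-model methods are efficient when the tables have a small junction tree \citep{McKenna19}, and \citet{Ghazi26} obtained optimal error rates in time polynomial in the number of queries and exponential in the treewidth of their incidence graph. The latter paper calls for a method that handles general workloads and separates the easy ones from the hard ones. Treewidth does not give this separation. A single table on all $d$ attributes has treewidth $d$ in their sense, yet a private histogram handles it. More generally, a large scope creates many dependencies, but only a few of its cells can carry noticeable mass, and it is not clear which effect wins. Is there any reason for a marginal workload to be hard, other than the one found by Ullman and Vadhan?

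\subsection{Contributions}

We show that at moderate accuracy there is no other reason: every marginal workload either simulates all two-way marginals of many bits, or admits a quasi-polynomial mechanism. Below, $L_d=\lceil\log d\rceil\lceil\log\log d\rceil$, and $c,C>0$ are absolute constants.

\begin{itemize}[leftmargin=5mm]
\item \textsl{Structural parameter.} The \emph{two-way number} $\kappa_\ell(\cH)$ is the largest number of bits that can be written into a record so that every two of them are linked by a chain of at most $\ell$ tables that see none of the other bits (Definition~\ref{def:copy}). It can be a constant even if scopes have size $\Omega(d)$ and overlap heavily.

\item \textsl{A mechanism for all workloads.} We give an $(\eps,\delta)$-DP mechanism with error $\alpha$ that uses $\tilde O(\min\{\sqrt m/\alpha,\sqrt d/\alpha^2\}/\eps)$ records and runs in time
\[
\poly(n)\cdot\exp\big(\poly\big(\kappa_{CL_d/\alpha}(\cH),\,1/\alpha,\,\log(md)\big)\big)
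\]
(Theorem~\ref{thm:upper}). It is accurate on all cells, of which there may be exponentially many. It is given neither the parameter nor a decomposition of the workload.

\item \textsl{Hardness for all workloads.} Assuming subexponentially secure one-way functions, every private mechanism with error $\alpha$ on $\cH$ needs time
\[
2^{\kappa_{c/\alpha}(\cH)^{c}}
\]
once the parameter exceeds a constant, however many records it uses (Theorem~\ref{thm:lower}). The two bounds give a dichotomy for quasi-polynomial time and inverse-polylogarithmic error (Corollary~\ref{cor:dichotomy}). They also show that our mechanism competes with any mechanism tailored to the workload (Corollary~\ref{cor:compete}).

\item \textsl{Easy and hard families.} The two-way number is bounded when the incidence treewidth or the $\beta$-hypertree width is bounded. If the attributes are locations in the plane, it is at most $4$ for discs, but can be $\Omega(\sqrt d)$ for axis-parallel rectangles (Section~\ref{sec:applications}).
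\end{itemize}

The characterization has a limited resolution. The bounds differ by a polynomial in the exponent and by a factor $O(L_d)$ in the error. They do not distinguish polynomial from quasi-polynomial time, and they do not classify workloads at polynomially small error.

The main technical step is to minimize, up to an additive error, a signed combination of cell indicators (Theorem~\ref{thm:opt}). We show that if a workload has a small two-way number and cannot be cut into small pieces cheaply, then some of its scopes meet a noticeable fraction of its short walks. If the optimum lies in a listed cell of such a scope, we guess that cell, which destroys the walks. The difficult case is when the optimum \emph{avoids} all listed cells of these scopes. There is then nothing short to guess, and the scopes cannot be ignored, since their cells may carry large penalties. We set a few random attributes to random values. This rules out those cells all at once, at almost no cost, and we show that deleting the scopes then also destroys many walks.

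\subsection{Related Work}

Cryptographic hardness of synthetic data originates with \citet{DNRRV09}. \citet{UV11} extended it to natural families that apply a fixed predicate to all tuples of attributes. Our lower bound is a reduction from their theorem; the new point is that this reduction accounts for all hard marginal workloads. \citet{Ponomareva25} single out the complexity of specific query families as an underexplored problem, and \citet{Fuentes26} discuss the treewidth bottleneck in current systems.

The closest algorithmic work is that of \citet{Ghazi26}. For explicitly listed cells with bounded incidence treewidth, their approach gives a polynomial dependence on $1/\alpha$, which is better than ours. They state their results for arbitrary decision-diagram queries. Remark~\ref{rem:obdd} shows that some restriction on the queries is needed, which is one reason we work with marginals. Oracle-efficient mechanisms \citep{Gaboardi14,NRW19,Vietri20} reduce synthetic data to optimization, and leave open when the oracle can be implemented. Our reduction follows the same pattern and uses the boosting method of \citet{DRV10}.

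For optimization with bounded arity, approximation schemes follow from the technique of \citet{Baker94} and its generalizations \citep{RWZ21}. For unbounded arity, exact algorithms are known for $\beta$-acyclic instances \citep{BCM15} and for instances with a point decomposition of bounded width \citep{CRZ19}; see \citet{DK24} for hardness results. Our optimization algorithm borrows several ideas from graph algorithms. The alternative between cheap cuts and shallow clique minors goes back to \citet{PRS94}. Building a minor from random paths that do not touch is the method of \citet{KL24}. \citet{BC26} recently used that method to obtain a quasi-polynomial approximation scheme for independent set in graphs that exclude an induced minor. Measuring progress by counting paths comes from \citet{GL20} and \citet{PPR21}. Independent set is a packing problem, so a vertex that the optimum does not use can simply be deleted. Our objectives also contain covering terms of unbounded arity, and the random restriction is what handles them.

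\section{Preliminaries}\label{sec:prelim}

We assume $d\ge4$, $\eps\in(0,1]$ and $\alpha,\delta\in(0,1)$. The base of $\log$ is $2$. As is customary, we disregard the finite precision of arithmetic and sampling.

\paragraph{Differential Privacy and Marginal Workloads.}
A mechanism $\mathcal A$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\mathcal A(X)\in O]\le\exp(\eps)\Pr[\mathcal A(X')\in O]+\delta$ for every event $O$ and all datasets $X,X'$ that differ in one record. Appendix~\ref{app:dp} lists the standard facts that we use.

A \emph{cell} of a scope $e$ is a vector $a\in\{0,1\}^e$. Let $\mu^X_e(a)$ be the fraction of records $x$ of $X$ with $x|_e=a$, and put
\[
\err_e(X,Y)=\max_{a\in\{0,1\}^e}|\mu_e^X(a)-\mu_e^Y(a)|,\qquad \err_\cH(X,Y)=\max_{e\in\cH}\err_e(X,Y).
\]
A mechanism that maps $n$ records to a nonempty dataset is \emph{$\alpha$-accurate} for $\cH$ if $\E[\err_\cH(X,\mathcal A(X))]\le\alpha$ for every input $X$.

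\paragraph{Walks and the Two-Way Number.}
A \emph{walk} of length $t\ge0$ is a sequence $(v_0,e_1,v_1,\dots,e_t,v_t)$ of attributes and scopes with $v_{s-1},v_s\in e_s$. It \emph{visits} the attributes $v_s$ and \emph{uses} the scopes $e_s$. The distance $\dist(v,v')$ is the least length of a walk from $v$ to $v'$, and balls are taken in this distance.

\begin{definition}[Two-Way Number]\label{def:copy}
A \emph{copy of order $h$ and length $\ell$} in $\cH$ consists of a coloring of some of the attributes with colors from $[h]$, a \emph{root} $r_i$ of color $i$ for each $i\in[h]$, and, for all $i<j$, a walk of length at most $\ell$ from $r_i$ to $r_j$ such that
\begin{enumerate}[(i),nosep]
\item the colors of the attributes it visits read $i,\dots,i,j,\dots,j$; and
\item no scope it uses contains an attribute with a color other than $i$ and $j$.
\end{enumerate}
The \emph{two-way number} $\kappa_\ell(\cH)\ge1$ is the largest order of a copy of length $\ell$.
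\end{definition}

Scopes may contain any number of uncolored attributes. When all scopes have size two, a copy is a shallow clique minor. For larger scopes condition (ii) matters: the workload $\{[d]\}$ has two-way number $2$. The number $\kappa_\ell$ is nondecreasing in $\ell$. It does not increase when we delete a scope, or delete an attribute from all scopes.

\paragraph{Sparse Objectives.}
An \emph{instance} on $\cH$ has, for each $e\in\cH$, a weight $w_e\ge0$ and a \emph{term} $g_e:\{0,1\}^e\to[-w_e,w_e]$. A term is given by its values on its support $\supp(g_e)$, whose elements we call its \emph{listed cells}. The instance is \emph{$N$-sparse} if each term has at most $N$ listed cells. We put $\cost(x)=\sum_eg_e(x|_e)$, and call $\cost(x)-\min_{x'}\cost(x')$ the \emph{excess} of $x$.

\section{Algorithm Based on Multiplicative Weights and Boosting}\label{sec:upper}

This section builds the mechanism from the following result, which is proved in Section~\ref{sec:opt}.

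\begin{theorem}\label{thm:opt}
There is a randomized algorithm that takes $\gamma,\zeta\in(0,1)$ and an $N$-sparse instance on $\cH$ of total weight $W$, and with probability at least $1-\zeta$ returns an assignment of excess at most $\gamma W$. Its running time is at most
\[
\log(2/\zeta)\cdot\exp\big(\kappa^8\gamma^{-4}\polylog(mdN/\gamma)\big),\qquad\text{where }\kappa=\kappa_{400L_d/\gamma}(\cH).
\]
\end{theorem}

We first convert sparse estimates of the tables into records. The output must also keep the exponentially many unreported cells light. To ensure this, we start to monitor a cell as soon as one of our own records enters it.

\begin{lemma}\label{lem:fit}
There is an algorithm $\textsc{Fit}_\alpha$ that takes a subfamily $\cH'\subseteq\cH$ and functions $p_e:\{0,1\}^e\to[0,1]$, $e\in\cH'$, each with at most $S$ nonzero values, and outputs a dataset $Y$ of exactly $T=O(\alpha^{-2}\log(2mS/\alpha))$ records. If a dataset $X$ satisfies $\|p_e-\mu_e^X\|_\infty\le\alpha$ for all $e\in\cH'$, then $\err_{\cH'}(X,Y)\le4\alpha$ with probability at least $1-\zeta$. Apart from polynomial work, the algorithm makes $T$ calls to Theorem~\ref{thm:opt}, with $\gamma=\alpha$, $N=S+T$ and failure probability $\zeta/T$.
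\end{lemma}

\begin{proof}
Let $T$ be the least integer with $\alpha^{-1}\ln(m(S+T))+1\le\alpha T/2$. We choose the records $y_1,\dots,y_T$ one at a time, against at most $m(S+T)$ \emph{tests}. In round $t$, test $i$ is a function $\varphi_{i,t}:\{0,1\}^d\to[-1,1]$, defined as follows.
\begin{itemize}[nosep]
\item For $e\in\cH'$ and $a\in\supp(p_e)$, the \emph{lower test} $(e,a)$ is $p_e(a)-\one[y|_e=a]$.
\item For $e\in\cH'$ and $s\in[T]$, the \emph{upper test} $(e,s)$ is $0$ if $t\le s$, and $\one[y|_e=y_s|_e]-p_e(y_s|_e)$ if $t>s$.
\end{itemize}
Let $\pi_t$ be the distribution on tests with $\pi_t(i)\propto\exp(\alpha\sum_{s<t}\varphi_{i,s}(y_s))$, and let $G_t=\sum_i\pi_t(i)\varphi_{i,t}$. Every test has average at most $\alpha$ over the records of $X$, so $\min G_t\le\alpha$. Up to an additive constant, $G_t$ is the cost of an $(S+T)$-sparse instance of total weight $1$, in which $w_e$ is the mass of the tests that belong to $e$. Let $y_t$ be the output of Theorem~\ref{thm:opt} on this instance. With probability at least $1-\zeta$ we have $G_t(y_t)\le2\alpha$ for all $t$, which we now assume.

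By Hoeffding's lemma, the logarithm of the normalizing constant of $\pi_t$ grows by at most $\alpha G_t(y_t)+\alpha^2/2$ in round $t$. Hence every test satisfies
\[
\sum_{t=1}^T\varphi_{i,t}(y_t)\le\frac{\ln(m(S+T))}{\alpha}+2\alpha T+\frac{\alpha T}2\le3\alpha T-1 .
\]
The lower tests give $\mu_e^Y(a)\ge p_e(a)-3\alpha$ on $\supp(p_e)$, and this inequality is trivial elsewhere. If $y_s$ is the first record in a cell $a$ of $e$, then the upper test $(e,s)$ shows that at most $1+(T-s)p_e(a)+3\alpha T-1$ records lie in $a$. Thus $\|\mu_e^Y-p_e\|_\infty\le3\alpha$, and the triangle inequality completes the proof.
\end{proof}

The estimates come from the standard sparse histogram $\textsc{Measure}(X,e)$ of Proposition~\ref{prop:measure}, which has error $\alpha$ and at most $3/\alpha$ nonzero values. When $m$ is small we measure every table. When $m$ is large, Algorithm~\ref{alg:boost} measures only $\tilde O(d/\alpha^2)$ of them, following \citet{DRV10}.

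\begin{algorithm}[ht]
\caption{$\textsc{BoostAndFit}(X)$}\label{alg:boost}
\small
\textbf{Parameters:} $T$ as in Lemma~\ref{lem:fit} with $S=\lceil3/\alpha\rceil$; $R=2\lceil2\ln m\rceil+1$; $k=\lceil20(dT+\ln(R/\alpha))\rceil$; $\psi(z)=\min\{1,\max\{0,z/\alpha-4\}\}$.
\begin{enumerate}[leftmargin=6mm,itemsep=1pt]
\item For $r=1,\dots,R$:
\begin{enumerate}[(a),nosep]
\item Draw $k$ independent scopes from the distribution $\nu_r(e)\propto\exp\big(\sum_{s<r}\psi(\err_e(X,Y_s))\big)$ on $\cH$.
\item Run $\textsc{Measure}(X,e)$ once for each distinct scope drawn.
\item Let $Y_r$ be the output of $\textsc{Fit}_\alpha$ on these estimates.
\end{enumerate}
\item For each $e\in\cH$, let $p_e$ be the pointwise median of $\mu_e^{Y_1},\dots,\mu_e^{Y_R}$.
\item Return the output of $\textsc{Fit}_{5\alpha}$ on $(p_e)_{e\in\cH}$, with $S=RT$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
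There are a constant $C$ and an $(\eps,\delta)$-DP mechanism with the following property. Given any workload $\cH$, any $\alpha$, and
\[
n\ \ge\ \min\Big\{\frac{\sqrt m}{\alpha\eps},\ \frac{\sqrt d}{\alpha^2\eps}\Big\}\cdot\polylog\Big(\frac{md}{\alpha\eps\delta}\Big)
\]
records, it is $\alpha$-accurate for $\cH$ and runs in time $\poly(n)\cdot\exp\big(\kappa^8\alpha^{-4}\polylog(md/\alpha)\big)$, where $\kappa=\kappa_{CL_d/\alpha}(\cH)$.
\end{theorem}

\begin{proof}
We obtain expected error $23\alpha$ for $\alpha<1/23$, which suffices after rescaling. Set the failure probabilities so that they add up to $\alpha$ over all calls to \textsc{Measure}, and likewise for \textsc{Fit}.

For the first bound, measure all $m$ tables and run $\textsc{Fit}_\alpha$. By Proposition~\ref{prop:composition}, we may give each measurement the budget $\eps_0=\eps/(4\sqrt{m\ln(2/\delta)})$, $\delta_0=\delta/(2m)$. Proposition~\ref{prop:measure} then applies for the stated $n$. The error never exceeds $1$, so its expectation is at most $4\alpha+2\alpha$.

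For the second bound, run Algorithm~\ref{alg:boost}. For a fixed $Y_s$, changing one record of $X$ changes $\err_e(X,Y_s)$ by at most $1/n$. So each draw from $\nu_r$ is $(2R/(\alpha n),0)$-DP. The data is accessed only through at most $2kR$ draws and measurements. By Proposition~\ref{prop:composition}, each may use $\eps_0=\eps/(4\sqrt{2kR\ln(2/\delta)})$ and $\delta_0=\delta/(4kR)$. Since $kR=d\alpha^{-2}\polylog(md/\alpha)$, the stated $n$ ensures that $2R/(\alpha n)\le\eps_0$ and that Proposition~\ref{prop:measure} applies.

For accuracy, fix a round $r$ and condition on the earlier rounds. Call a dataset $Y$ of $T$ records \emph{bad} if $\nu_r\{e:\err_e(X,Y)>4\alpha\}>1/20$. The probability that some bad dataset has error at most $4\alpha$ on all $k$ sampled scopes is at most $2^{dT}\exp(-k/20)\le\alpha/R$. Therefore, with probability at least $1-3\alpha$, no call fails and no $Y_r$ is bad.

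In that event the normalizing constant of $\nu_r$, which starts at $m$, grows by a factor of at most $1+(\exp(1)-1)/20<\exp(1/10)$ per round. So for every $e$,
\[
|\{r:\err_e(X,Y_r)\ge5\alpha\}|\le\sum_{r=1}^R\psi(\err_e(X,Y_r))\le\ln m+\frac R{10}<\frac R2 .
\]
Hence $\|p_e-\mu_e^X\|_\infty\le5\alpha$, and $p_e$ has at most $RT$ nonzero values. The last call to \textsc{Fit} gives error at most $20\alpha$, so the expected error is at most $23\alpha$. In both cases the running time follows from Lemma~\ref{lem:fit} and Theorem~\ref{thm:opt}.
\end{proof}

Both terms in the sample bound match the worst-case lower bounds of \citet{BUV14} up to logarithmic factors. Since \textsc{Fit} is post-processing, it can also be combined with any more accurate sparse release that a particular workload allows.

\section{Lower Bounds and the Dichotomy}\label{sec:lower}

We model a mechanism for a fixed workload and a fixed $n$ as a randomized circuit, whose size includes its inputs and outputs.

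\begin{assumption}\label{ass:owf}
For some $b>0$ there is a polynomial-time function that, for all large $\lambda$, no circuit of size $2^{\lambda^b}$ inverts with probability $2^{-\lambda^b}$ on a random $\lambda$-bit input.
\end{assumption}

We use the theorem of \citet{UV11} in the following quantitative form. Appendix~\ref{app:lower} repeats their argument with these parameters.

\begin{proposition}\label{prop:uv}
Under Assumption~\ref{ass:owf} there are constants $\alpha_1,c_1,h_0>0$ such that, for all $h\ge h_0$ and all $n$, every $(1,\frac1{10n})$-DP mechanism that is $\alpha_1$-accurate for the workload of all pairs in $[h]$ has size at least $2^{h^{c_1}}$.
\end{proposition}

Given a copy of order $h$, define $\enc:\{0,1\}^h\to\{0,1\}^d$ by writing $z_i$ on every attribute of color $i$ and $0$ on every uncolored attribute. Define $\dec(y)=(y_{r_1},\dots,y_{r_h})$. Both maps act on datasets record by record.

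\begin{lemma}\label{lem:reduction}
If the copy has length $\ell$, then for all datasets $Z,Y$ and all $i<j$,
\[
\err_{\{i,j\}}(Z,\dec(Y))\le5\ell\cdot\err_\cH(\enc(Z),Y).
\]
\end{lemma}

\begin{proof}
Let $\xi=\err_\cH(\enc(Z),Y)$, and consider the walk from $r_i$ to $r_j$. For a scope $e$ on it, $\enc(z)|_e$ depends only on $(z_i,z_j)$. Call its at most four possible values the \emph{legal} cells of $e$. They have total mass $1$ in $\enc(Z)$, and so at least $1-4\xi$ in $Y$. Thus all but a $4\ell\xi$ fraction of the records $y$ of $Y$ are legal on every scope of the walk.

In such a record, consecutive attributes of the walk that have the same color have the same value. Let $e^*$ be the scope at which the color changes. Its four legal cells correspond to the four values of $(z_i,z_j)$, and $y|_{e^*}$ is the one that corresponds to $(y_{r_i},y_{r_j})$. So each cell frequency of $\dec(Y)$ on $\{i,j\}$ is within $4\ell\xi$ of the frequency in $Y$ of the corresponding cell of $e^*$. That frequency is within $\xi$ of the cell frequency of $Z$.
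\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:owf} there are constants $c,h_0>0$ with the following property. For every workload $\cH$ and every $\alpha$ with $h=\kappa_{c/\alpha}(\cH)\ge h_0$, and for every $n$, each $(1,\frac1{10n})$-DP mechanism that is $\alpha$-accurate for $\cH$ has size at least $2^{h^c}$.
\end{theorem}

\begin{proof}
Take $c=\min\{\alpha_1/5,c_1\}$ and a copy of order $h$ and length $c/\alpha$. If $\mathcal A$ is the given mechanism, then $Z\mapsto\dec(\mathcal A(\enc(Z)))$ has the same privacy parameters. It only identifies inputs, fixes inputs and discards outputs, so it is no larger. By Lemma~\ref{lem:reduction} it is $5c$-accurate for all pairs in $[h]$. Apply Proposition~\ref{prop:uv}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our two main conclusions.

\begin{corollary}\label{cor:compete}
Under Assumption~\ref{ass:owf}, suppose that some $(1,\frac1{10n'})$-DP mechanism of size $s$ on $n'$ records is $\alpha$-accurate for $\cH$. Then the mechanism of Theorem~\ref{thm:upper} attains error $O(\alpha\log d\log\log d)$ on $\cH$ in time $\poly(n)\cdot\exp(\poly(\log(smd),1/\alpha))$.
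\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives $\kappa_{c/\alpha}(\cH)\le\max\{h_0,(\log s)^{1/c}\}$. Apply Theorem~\ref{thm:upper} with target error $CL_d\alpha/c$. If this target is at least $1$, there is nothing to prove.
\end{proof}

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
For each $d$, let $\cH_d$ be a workload on $[d]$ with at most $\exp(\polylog d)$ scopes. Under Assumption~\ref{ass:owf}, the following are equivalent.
\begin{enumerate}[(a),nosep]
\item For every constant $k$, there are $(1,\frac1{10n})$-DP mechanisms of size $\exp(\polylog d)$, for some $n=n(d)$, that are $\log^{-k}d$-accurate for $\cH_d$.
\item For every constant $k$, we have $\kappa_{\log^kd}(\cH_d)\le\polylog d$.
\item For every constant $k$, the mechanism of Theorem~\ref{thm:upper} attains error $\log^{-k}d$ on $\cH_d$ in time $\poly(n)\cdot\exp(\polylog d)$, from any $n\ge\sqrt d\cdot\polylog(d/(\eps\delta))/\eps$ records.
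\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} shows that (a) with $k+1$ implies (b) with $k$. Theorem~\ref{thm:upper} shows that (b) with $k+2$ implies (c) with $k$. Finally, (c) implies (a) on taking $\eps=1$, $n=d$ and $\delta=1/(10d)$ for large $d$.
\end{proof}

\section{A Branching Algorithm for Optimization}\label{sec:opt}

We now prove Theorem~\ref{thm:opt}. The algorithm simplifies an instance by deleting terms and by \emph{restricting} it to a partial assignment. A restriction removes the assigned attributes from all scopes and discards the listed cells that disagree with the assignment. It then deletes the terms with an empty scope or no listed cell; these are constant, so deleting them changes no excess. Weights do not change. Terms keep their identities even if their scopes become equal, and walks and distances always refer to the current instance. In particular, both operations can only destroy walks, and a copy in a simplified instance is a copy in $\cH$.

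We work with an integer $h\ge2$, which is a guess for a strict upper bound on the two-way number. The following parameters are computed once, from the original $d,m,N$:
\begin{gather*}
\eta=\frac{\gamma}{2\lceil\log d\rceil},\qquad \Delta=\Big\lceil\frac{32}\eta\Big\rceil,\qquad \ell=\Delta\lceil\log\log d\rceil,\qquad \Lambda=\lceil2\ell\ln(2md)\rceil,\qquad J=64h^4\Lambda,\\
\tau=\frac1{32\ell h^4},\qquad \beta=\frac{\eta}{6J},\qquad \theta=\Big\lceil\frac2\tau\ln\frac N\beta\Big\rceil,\qquad \sigma=\frac{\beta}{3\theta\ell}.
\end{gather*}
They satisfy $6\ell\le400L_d/\gamma$ and $1/\theta\le\tau\le1/(8h^4)$.

\subsection{Small Balls and Large Balls}

When all balls are small, the instance can be cut cheaply. The next lemma combines the random partition of \citet{CKR05} with the doubly exponential scales of \citet{Seymour95}; see \citet{BFHL25} for a similar use of these scales. A partition \emph{splits} a scope if no part contains it.

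\begin{lemma}\label{lem:partition}
Let $2\le u\le d$. Suppose that an instance has at most $u$ attributes and that each ball of radius $\ell$ has at most $u/2$ of them. In polynomial time one can sample a partition of the attributes into parts of size at most $u/2$ such that every nonempty scope $e$ satisfies
\[
\Pr[e\text{ is split}]\le\frac8\Delta\,\E\Big[\log\frac u{s_e}\Big].
\]
Here $s_e$ is the size of the part that contains $e$, and $s_e=1$ if $e$ is split.
\end{lemma}

\begin{proof}
Let $t=\max\{1,\lceil\log\log u\rceil\}$, $\rho_j=\ell-j\Delta$ and $k_j=2^{2^j}$. Note that $\rho_t\ge0$. We form parts in stages $j=1,\dots,t$, keeping the distances fixed. Let $V_j$ be the set of attributes that are in no part before stage $j$. We maintain that every ball of radius $\rho_{j-1}$ has at most $u/k_{j-1}$ attributes of $V_j$. For $j=1$ this is the hypothesis.

In stage $j$, repeatedly pick a center whose ball of radius $\rho_j$ contains at least $u/k_j$ attributes of $V_j$ outside the balls already picked in this stage. This stops after at most $k_j$ centers. Draw $r$ uniformly from $\{\rho_j+1,\dots,\rho_{j-1}\}$, and order the centers at random. In this order, each center takes as its part the untaken attributes of $V_j$ within distance $r$. These parts have size at most $u/k_{j-1}$. All picked balls are covered, so every ball of radius $\rho_j$ has fewer than $u/k_j$ attributes of $V_{j+1}$. This maintains the invariant, and $V_{t+1}=\emptyset$ because $k_t\ge u$.

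Condition on $V_j$, and suppose that $e\subseteq V_j$. Any two attributes of $e$ are within distance $1$. So $e$ is split in stage $j$ only if the first center within distance $r$ of $e$ is at distance exactly $r$ from it. For the $i$th closest center to $e$, this requires one particular value of $r$, and it requires the center to precede the $i-1$ closer ones. Hence the probability of a split in stage $j$ is at most $\sum_{i\le k_j}1/(i\Delta)\le2^{j+1}/\Delta$.

Let $j^*$ be the last stage with $e\subseteq V_{j^*}$. Then
\[
\Pr[e\text{ is split}]\le\sum_j\Pr[j^*\ge j]\,\frac{2^{j+1}}\Delta\le\frac8\Delta\,\E[2^{j^*-1}].
\]
If $e$ is not split, it lies in a part formed in stage $j^*$, so $\log(u/s_e)\ge2^{j^*-1}$. If it is split, then $\log(u/s_e)=\log u\ge2^{t-1}\ge2^{j^*-1}$.
\end{proof}

Now let $B$ be a ball of radius $\ell$. Any two of its attributes are joined by a walk of length at most $2\ell$. The \emph{sampled walk} $P$ of $B$ is obtained by drawing $v,v'\in B$ independently and uniformly, and then drawing a uniformly random walk of length at most $2\ell$ from $v$ to $v'$. For a set $A$ of attributes, let
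\[
q(A)=\Pr[P\text{ visits an attribute of }A].
\]
We write $q(v)$ for $q(\{v\})$, and call a term \emph{central} if its scope has $q(e)>\tau$. The next lemma shows that, when the two-way number is small, central terms exist and $P$ often \emph{uses} one. Its proof adapts the sampling argument of \citet{KL24}.

\begin{lemma}\label{lem:central}
Suppose that $q(v)\le\tau$ for every attribute $v$, and that $P$ uses a central term with probability less than $1/(8h^4)$. Then there is a copy of order $h$ and length $6\ell$.
\end{lemma}

\begin{proof}
Say that two walks \emph{touch} if they visit a common attribute, or if one visits an attribute that lies in a scope used by the other. Let $P,P'$ be independent sampled walks. They visit a common attribute with probability at most $(2\ell+1)\tau\le3\ell\tau$. Given any $P$ that uses no central term, $P'$ visits one of its scopes with probability at most $2\ell\tau$. By symmetry,
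\[
\Pr[P\text{ and }P'\text{ touch}]\le3\ell\tau+2\Big(\frac1{8h^4}+2\ell\tau\Big)=\frac{15}{32h^4}.
\]

Take the complete graph on $[h]$ and replace each edge $ij$, $i<j$, by a directed path of three edges from $i$ to $j$. Map the vertices of this graph to independent uniform elements of $B$. Then map each edge, independently, to a uniform walk of length at most $2\ell$ between the images of its ends. Two edges with no common end receive independent sampled walks. There are fewer than $2h^4$ such pairs, so there is an outcome in which none of them touch. Fix this outcome.

Let $r_i$ be the image of $i$. For $i<j$, call the three walks that lead from $r_i$ to $r_j$, in order, $A_{ij}$, $M_{ij}$ and $A_{ji}$, and put $M_{ji}=M_{ij}$. By our choice, for all $i\ne j$,
\begin{itemize}[nosep]
\item $A_{ij}$ can touch only $M_{ij}$ and walks of the form $A_{ik}$;
\item $M_{ij}$ can touch only itself, $A_{ij}$ and $A_{ji}$.
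\end{itemize}
Give color $i$ to the attributes visited by the walks $A_{ik}$. Then, for $i<j$, give color $i$ to the still uncolored attributes visited by $M_{ij}$. No attribute receives two colors. Every attribute visited by $M_{ij}$ has color $i$ or $j$, and those of color $j$ are also visited by $A_{ji}$.

Fix $i<j$. A colored attribute in a scope used by $A_{ij}$, $M_{ij}$ or $A_{ji}$ is visited by a walk that touches one of these three, so its color is $i$ or $j$. Follow $A_{ij}$, and then $M_{ij}$ up to its first attribute of color $j$. This attribute exists, because $M_{ij}$ ends where $A_{ji}$ starts. It lies on $A_{ji}$, which we follow from there to $r_j$. The resulting walk has length at most $6\ell$ and satisfies both conditions of Definition~\ref{def:copy}.
\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{alg:solve} simplifies the instance until all balls are small, and then cuts it. The calls to \textsc{Step} that belong to one call to \textsc{Solve} form a tree, which we call a \emph{phase}. Its edges are \emph{moves}. The values $u$ and $W$ stay fixed throughout a phase.

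\begin{algorithm}[ht]
\caption{$\textsc{Solve}(I)$}\label{alg:solve}
\small
Let $u$ be the number of attributes of $I$, and $W$ its total weight. If $u=1$, return an optimal assignment. Otherwise delete the terms with an empty scope or no listed cell, and return $\textsc{Step}(I)$.

\medskip
$\textsc{Step}(I')$ applies the first rule whose condition holds. In Rules 2--4 it calls \textsc{Step} on each child, extends the answer by the partial assignment that defines the child, and returns the extension of least cost in $I'$.
\begin{enumerate}[leftmargin=6mm,itemsep=2pt]
\item \textsl{Every ball of radius $\ell$ has at most $u/2$ attributes.} Sample the partition of Lemma~\ref{lem:partition} and delete the split terms. Call \textsc{Solve} on each part, with the terms that it contains, and return the union of the answers.

In the remaining rules, $P$ and $q$ refer to a fixed ball $B$ of radius $\ell$ with $|B|>u/2$.
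\item \textsl{Some attribute $v$ has $q(v)>1/\theta$.} The children are the restrictions to $x_v=0$ and to $x_v=1$.
\item \textsl{Some attribute $v$ lies in terms of total weight more than $\sigma W$.} The children are the restrictions to $x_v=0$ and to $x_v=1$.
\item \textsl{Otherwise.} If $P$ uses a central term with probability less than $1/(8h^4)$, \textbf{abort} the whole computation. If not, create the following children.
\begin{enumerate}[(a),nosep]
\item \textsl{Guesses.} For each central term $g_e$ and each $a\in\supp(g_e)$, the restriction to $x|_e=a$.
\item \textsl{Noise.} Delete all central terms. Select each attribute $v$ independently with probability $\theta q(v)$, and restrict the selected attributes to independent uniform bits.
\end{enumerate}
\end{enumerate}
\end{algorithm}

The probabilities in the algorithm can be computed in time $\poly(m,d,\ell)$, by counting the walks of each length that avoid a given set of attributes or terms. Rule 4 is reached only if $q(v)\le1/\theta\le\tau$ for all $v$. So the selection probabilities are at most $1$, and by Lemma~\ref{lem:central} the algorithm can abort only if $h\le\kappa_{6\ell}(\cH)$.

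\subsection{Running Time and Accuracy}

\begin{lemma}\label{lem:time}
Every path from the root of a phase has at most $J$ noise moves. The running time of Algorithm~\ref{alg:solve} is at most $\exp\big(h^8\gamma^{-4}\polylog(hmdN/\gamma)\big)$.
\end{lemma}

\begin{proof}
We use two nonnegative potentials, neither of which increases under any move.

For attributes $v,v'$ that are present at the start of the phase, let $M(v,v')$ be the current number of walks of length at most $2\ell$ from $v$ to $v'$. It is $0$ if either attribute has been assigned. Since $1+M(v,v')\le(2md)^{2\ell}$, we have
\[
\Psi=\sum_{v,v'}\ln(1+M(v,v'))\le u^2\Lambda .
\]
For $v,v'\in B$ we have $M=M(v,v')\ge1$. Destroying a fraction $p'$ of these $M$ walks lowers their summand by $-\ln(1-p'M/(1+M))\ge p'/2$. So a move that destroys a set of walks of probability at least $p$ under the law of $P$ lowers $\Psi$ by at least $p|B|^2/2\ge pu^2/8$. A path has at most $8\Lambda/p$ such moves.

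A noise move deletes all central terms, so it has $p=1/(8h^4)$. This proves the first claim. A guess assigns all attributes of a central scope, so it has $p=\tau$, and a move by Rule 2 has $p=1/\theta$. Hence a path has at most $8\Lambda\theta$ moves by Rules 2 and 4.

For Rule 3, consider
\[
\Phi=\sum_ew_e\log(2|\supp(g_e)|)\le W\log(2N),
\]
where the sum is over the current terms. For each term that contains $v$, one of the two values of $x_v$ discards at least half of its listed cells. That value lowers its summand by at least $w_e$, also when the term is deleted. So one of the two moves lowers $\Phi$ by more than $\sigma W/2$. Call the other move \emph{free}. Then a path has at most
\[
Q=8\Lambda\theta+\frac{2\log(2N)}\sigma\le h^8\gamma^{-4}\polylog(hmdN/\gamma)
\]
moves that are not free.

Every move removes an attribute or a term, so a phase has depth at most $d+m$. A node has at most $mN+1$ children, of which at most one is reached by a free move. A node is determined by its depth and by the positions and identities of the non-free moves that lead to it. So a phase has $\exp(O(Q\log(mdN)))$ nodes. Each leaf starts at most $d$ new phases, in which $u$ is at least halved. The total number of nodes is therefore $\exp(O(Q\log(mdN)\log d))$.
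\end{proof}

To analyze the error, let $\textsc{Solve}^*$ be the variant that never aborts. Whenever \textsc{Step} would abort, it instead returns an optimal assignment of the current instance. This variant is used only in the analysis.

\begin{lemma}\label{lem:error}
For every $h\ge2$, on an instance with $u$ attributes and total weight $W$, the output of $\textsc{Solve}^*$ has expected excess at most $\eta W\log u$.
\end{lemma}

\begin{proof}
We use induction on $u$, the case $u=1$ being exact. Let $u\ge2$. We claim that if at most $j$ noise moves can occur on any path below a node $I'$ of the phase, then the expected excess of $\textsc{Step}(I')$ in $I'$ is at most
\begin{equation}\label{eq:claim}
3j\beta W+\eta W\big(\log u-\tfrac12\big).
\end{equation}
At the root we may take $j=J$ by Lemma~\ref{lem:time}, and $3J\beta=\eta/2$, so the claim proves the lemma. We prove it by induction on the number of attributes and terms of $I'$. Fix an optimal assignment $x^*$ of $I'$. Nodes that would abort have excess $0$.

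\smallskip\noindent\textsl{(i) Rule 1.} The excess is at most twice the weight of the split terms, plus the sum of the excesses in the parts. By Lemma~\ref{lem:partition}, the outer induction and $16/\Delta\le\eta/2$, its expectation is at most
\[
\sum_ew_e\,\E\Big[\frac{16}\Delta\log\frac u{s_e}+\eta\log s_e\Big]\le\sum_ew_e\,\E\Big[\eta\log u-\frac\eta2\log\frac u{s_e}\Big]\le\eta W\big(\log u-\tfrac12\big).
\]
The last step uses $s_e\le u/2$ and $\sum_ew_e\le W$.

\smallskip\noindent\textsl{(ii) Rules 2 and 3, and Rule 4 when $x^*$ lies in a listed cell of a central term.} Some child is a restriction that agrees with $x^*$. The returned excess is at most the excess obtained in that child, so \eqref{eq:claim} is inherited.

\smallskip\noindent\textsl{(iii) Rule 4 when every central term vanishes at $x^*$.} We use the noise child. Let $\omega$ be its random partial assignment, and let $y$ be its answer extended by $\omega$. Let $\chi$ be the excess of that answer in the child, and let $x'$ be $x^*$ overwritten by $\omega$. Write $\cost^\circ$ for the sum of the non-central terms of $I'$. Define two random weights:
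\begin{itemize}[nosep]
\item $W_1$, the weight of the central terms that have a listed cell agreeing with $\omega$;
\item $W_2$, the weight of the terms that contain a selected attribute.
\end{itemize}
Central terms not counted in $W_1$ vanish at $y$. The assignment $x'$ extends $\omega$, and terms not counted in $W_2$ have the same value at $x'$ and at $x^*$. Also, $\cost^\circ(x^*)=\cost(x^*)$. Therefore
\[
\cost(y)\le\cost^\circ(y)+W_1\le\cost^\circ(x')+\chi+W_1\le\cost(x^*)+2W_2+\chi+W_1 .
\]
A fixed cell of a central scope $e$ agrees with $\omega$ with probability
\[
\prod_{v\in e}\Big(1-\frac{\theta q(v)}2\Big)\le\exp\Big(-\frac{\theta q(e)}2\Big)\le\exp\Big(-\frac{\theta\tau}2\Big)\le\frac\beta N,
\]
where we used $\sum_{v\in e}q(v)\ge q(e)$. So $\E[W_1]\le\beta W$. Next, Rule 3 does not apply, and $\sum_vq(v)\le2\ell+1\le3\ell$. So
\[
\E[W_2]\le\sum_v\theta q(v)\cdot\sigma W\le3\theta\ell\sigma W=\beta W .
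\]
Finally, for every outcome of $\omega$, at most $j-1$ noise moves can occur on a path below the child. Hence $\E[\chi]$ is at most \eqref{eq:claim} with $j-1$ in place of $j$. Adding $3\beta W$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For $h=2,4,8,\dots$, run Algorithm~\ref{alg:solve} independently $t=\lceil\log(2d/\zeta)\rceil$ times. Stop at the first $h$ for which no run aborts, and return the best of the $t$ answers. No run aborts once $h>\kappa$, so we stop with $h\le2\kappa\le2d$. Lemma~\ref{lem:time} then gives the running time.

By Lemma~\ref{lem:error}, a run of $\textsc{Solve}^*$ has expected excess at most $\eta W\log d\le\gamma W/2$. Its excess is nonnegative, so it exceeds $\gamma W$ with probability at most $1/2$. A run of \textsc{Solve} that does not abort coincides with the run of $\textsc{Solve}^*$ on the same random choices. Thus, for each $h$, the probability of stopping at $h$ with excess above $\gamma W$ is at most $2^{-t}$. A union bound over $h$ completes the proof.
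\end{proof}

\section{Some Applications}\label{sec:applications}

We now place several families on one side of the dichotomy or the other. Whenever $\kappa_\ell(\cH)$ is bounded independently of $\ell$, Theorem~\ref{thm:upper} gives running time $\poly(n)\cdot\exp(\alpha^{-4}\polylog(md/\alpha))$ for the complete tables.

\subsection{Hierarchical and Tree-Like Workloads}

A family of scopes has \emph{generalized hypertree width} at most $k$ if its attributes have a tree decomposition in which every scope lies in a bag and every bag is covered by $k$ scopes. We say that $\cH$ has \emph{$\beta$-hypertree width} at most $k$ if this holds for each of its subfamilies. Laminar families and families of intervals have $\beta$-hypertree width $1$, although their incidence treewidth can be $\Omega(d)$. Incidence treewidth $w$ implies $\beta$-hypertree width at most $w+1$.

\begin{proposition}\label{prop:beta}
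If $\cH$ has $\beta$-hypertree width at most $k$, then $\kappa_\ell(\cH)\le2k$ for every $\ell$.
\end{proposition}

\begin{proof}
Consider a copy of order $h\ge2$. Let $\cH'$ consist of the scopes used by its walks, and take a decomposition of $\cH'$ of width $k$. Let $V_i$ be the set of attributes of color $i$ that the walks visit. By condition (i) of Definition~\ref{def:copy}, the bags that meet $V_i$ form a subtree, and any two of these $h$ subtrees intersect. By the Helly property of subtrees, one bag meets every $V_i$. This bag is covered by $k$ scopes of $\cH'$, and each of them contains at most two colors.
\end{proof}

The optimization theorem also has a consequence outside privacy.

\begin{corollary}
Weighted Max-SAT has a randomized quasi-polynomial time approximation scheme on every class of formulas of bounded $\beta$-hypertree width.
\end{corollary}

\begin{proof}
Charge the weight of each clause to the one cell that falsifies it, and apply Theorem~\ref{thm:opt} and Proposition~\ref{prop:beta}. Some assignment satisfies half the weight of the nonempty clauses, so the additive guarantee gives a $(1-2\gamma)$-approximation.
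\end{proof}

\subsection{Geometric and Spatial Workloads}

Suppose that the attributes are distinct points of the plane, and that a record marks the places that one person has visited. A region defines the scope of all points inside it. Its table gives the frequency of every pattern of visits within the region, including the fraction of people who never enter it. The two workloads below have polynomially many scopes and can have incidence treewidth $\Omega(d)$, but they fall on opposite sides of the dichotomy.

\begin{proposition}\label{prop:geometry}
\begin{enumerate}[(a),nosep]
\item If every scope is defined by a closed disc, then $\kappa_\ell(\cH)\le4$ for every $\ell$.
\item If the attributes form the grid $[2t]^2$ and $\cH$ consists of all axis-parallel rectangles, then $\kappa_2(\cH)\ge t=\sqrt d/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Suppose that there is a copy of order $5$. Let $G$ be a Delaunay triangulation of the colored points, or the path through them if they are collinear. It is a plane graph in which the points of any closed disc induce a connected subgraph. The discs used by the walk from $r_i$ to $r_j$ contain only the colors $i$ and $j$. So $G$ has a path from $r_i$ to $r_j$ with only these colors, and the paths for disjoint pairs are disjoint. This is a continuous map of $K_5$ into the plane in which disjoint edges have disjoint images. It contradicts the van Kampen--Flores theorem \citep[see][]{Matousek03}.

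(b) For $i\in[t]$, give color $i$ to the points $r_i=(i,\,t+1-i)$ and $r_i'=(t+i,\,2t+1-i)$. The rectangle with corners $r_i$ and $r_j'$ contains no other colored point. So the walks $r_i,r_j',r_j$ form a copy of order $t$ and length $2$.
\end{proof}

Thus the tables of all discs, of all radii at once, can be privately synthesized to any inverse-polylogarithmic error in quasi-polynomial time, from $\tilde O(\sqrt d/\eps)$ records. Under Assumption~\ref{ass:owf}, the tables of all rectangles need time $\exp(d^{\Omega(1)})$ already at a small constant error.

\appendix

\section{Additional Background}\label{app:dp}

We use the closure of DP under post-processing, and the following form of advanced composition.

\begin{proposition}[\citealp{DRV10}]\label{prop:composition}
For $\eps\le1$, the adaptive composition of $k$ mechanisms, each of which is $\big(\eps/(4\sqrt{k\ln(2/\delta)}),\,\delta/(2k)\big)$-DP, is $(\eps,\delta)$-DP.
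\end{proposition}

A single table is released with the stability-based histogram.

\begin{proposition}[\citealp{Korolova09,BNS16}]\label{prop:measure}
There is a constant $C_0$ such that, for $\eps_0,\delta_0,\alpha,\zeta\in(0,1)$ and $n\ge\frac{C_0}{\eps_0\alpha}\ln\frac2{\eps_0\delta_0\alpha\zeta}$, there is a polynomial-time $(\eps_0,\delta_0)$-DP algorithm $\textsc{Measure}(X,e)$ with the following guarantee. It outputs a function $p_e:\{0,1\}^e\to[0,1]$ with at most $3/\alpha$ nonzero values, and $\|p_e-\mu_e^X\|_\infty\le\alpha$ with probability at least $1-\zeta$.
\end{proposition}

The algorithm adds Laplace noise of scale $2/(\eps_0n)$ to the frequency of each nonempty cell, and replaces values below $2\alpha/3$ by zero. It then clips the values to $[0,1]$ and keeps the $\lfloor3/\alpha\rfloor$ largest. It is private because the threshold exceeds $1/n+2\ln(2/\delta_0)/(\eps_0n)$. With probability at least $1-\zeta$, all of the at most $n$ noise terms have magnitude at most $\alpha/3$. In that event the error is at most $\alpha$, and at most $3/\alpha$ cells pass the threshold.

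\section{Missing Details from Section~\ref{sec:lower}}\label{app:lower}

The argument of \citet{UV11} uses two standard tools.

First, the construction of signatures from one-way functions \citep{Rompel90} has a polynomial security reduction. So Assumption~\ref{ass:owf} gives a constant $b'\in(0,1)$ and a stateless polynomial-time signature scheme for $\lambda$-bit messages with the following property. For large $\lambda$, no circuit of size $2^{\lambda^{b'}}$, given the verification key and a signing oracle, signs a new message with probability $1/10$.

Second, we use the PCP theorem \citep{ALMSS98} in its witness-preserving form, as in \citet{UV11}. There are a constant $\alpha_0>0$ and a polynomial-time map from circuits $\Gamma$ to pairs consisting of a list of constraints, each on two Boolean variables, and a threshold $t$. Every satisfying input of $\Gamma$ can be efficiently encoded as an assignment that satisfies at least a $t$ fraction of the constraints. Every assignment that satisfies at least a $t-\alpha_0$ fraction can be efficiently decoded to a satisfying input of $\Gamma$.

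\begin{proof}[Proof of Proposition~\ref{prop:uv}]
Let $\alpha_1=\alpha_0/40$. Draw a key pair, and let $\Gamma$ accept the valid message--signature pairs. Choose $\lambda=h^{\Omega(1)}$ so that the constraints for $\Gamma$ have at most $h$ variables. Let $c_1$ be small enough that $2^{h^{c_1}}\poly(h)\le2^{\lambda^{b'}}$ for large $h$. Suppose that $\mathcal A$ is a mechanism as in the statement, of size less than $2^{h^{c_1}}$. In particular, $n\le2^\lambda/4$.

Draw independent uniform messages $M_1,\dots,M_n$, sign them, and encode the signed messages as a dataset $Z$ of $h$-bit records. By Markov's inequality, $\mathcal A(Z)$ has error at most $\alpha_0/4$ with probability at least $9/10$. Its records then satisfy at least a $t-\alpha_0$ fraction of the constraints on average, so one of them decodes to a valid pair. Let $M^*$ be the message in the first valid pair decoded from the output, if there is one.

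By unforgeability, $M^*\in\{M_1,\dots,M_n\}$ with probability at least $8/10$. So $\Pr[M^*=M_i]\ge8/(10n)$ for some $i$. Now replace the $i$th record by the zero record. The key and the dataset become independent of $M_i$, so the same event has probability at most $2^{-\lambda}$. Privacy gives
\[
\frac8{10n}\le\exp(1)\cdot2^{-\lambda}+\frac1{10n},
\]
which contradicts $n\le2^\lambda/4$.
\end{proof}

\begin{remark}\label{rem:obdd}
If one-way functions exist, bounded incidence treewidth does not suffice for queries given as arbitrary ordered binary decision diagrams. Write $\Gamma$ as a 3-CNF with auxiliary variables. Create one attribute for each occurrence of a variable, and order the attributes clause by clause. One query checks that every clause is satisfied by its own attributes; in this order it has a diagram of linear size. The other queries check that consecutive occurrences of a variable are equal. Removing the first query from the incidence graph leaves a union of paths, so the treewidth is at most $2$.

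All $k$ queries equal $1$ on encodings of signed messages. Synthetic data with error below $1/k$ therefore contains a record that satisfies all of them, and so contains a valid signature. The proof above then rules out a polynomial-time mechanism with expected error $1/(20k)$. Thus the theorems of \citet{Ghazi26} need a restriction on the queries: one bit of state per query does not determine the node that its diagram has reached. The example does not affect explicitly listed conjunctions and disjunctions, for which standard dynamic programs apply \citep{SS10}. \citet{CG10} study the same difference between representations for constraint satisfaction.
\end{remark}

\end{document}
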